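# Better Solution Principle without Uniform Convergence: Polynomial-Time Trigonometric Fitting under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** The better solution principle (BSP) says that a solution with a smaller objective value is also statistically better. We show that BSP can hold for every polynomial-time method in problems where uniform convergence fails and the global solution is inconsistent. Our positive results assume that learning with errors is hard for polynomial-size circuits. They concern the trigonometric system on $[0,1)^d$, with $d$ and the largest frequency polynomial in the sample size $n$. The number $p$ of candidate terms may thus be $\exp(n^c)$ for any $c$.

Suppose that the covariate density and the number of response values are polynomially bounded. We prove that, at every polynomial-time solution, the empirical and population values of a bounded, Lipschitz, polynomial-time loss agree as if $\log p$ were $n^\gamma$, for each $\gamma>0$. We then treat regression with uniform covariates, normal errors and bounded signal strength. Among polynomial-time fits with $M\le n^{1-\gamma}$ terms, better fitting gives better prediction, up to a factor arbitrarily close to one and a remainder $Mn^{\gamma-1}$. In sparse models it gives better screening when the squared nonzero coefficients are at least $Mn^{\gamma-1}$, which is sharp up to the factor $n^\gamma$. Yet if $d\ge n^2$ and $M=o(\sqrt n)$, the exact best subset asymptotically contains no true term.

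**KEY WORDS:** Best subset regression; Computational complexity; Learning with errors; Maximum likelihood; Overfitting; Separation property; Sure screening.

## 1 Introduction

Nonconvex problems in statistics are seldom solved exactly. One runs several algorithms and keeps the output with the smallest objective value. Xiong (2014a) named the belief behind this practice the *better solution principle* (BSP). He proved it under *strong separation*, which asks all good decisions to beat all bad decisions simultaneously. This uniform condition also makes the global solution consistent.

He further argued that *weak separation*, which compares decisions fixed in advance, should suffice in practice. For best subset regression, this would justify BSP without any bound on the number $p$ of candidate variables. His argument covers sequences of statistics with countably many possible values, which in general excludes a data-driven search. He closed by suggesting that BSP be viewed as a theory based on computational ability.

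These suggestions lead to a precise question. Can BSP be true for all the solutions that we can compute, although it is false for the solutions that exist? Under a standard hardness assumption, we show that this happens in estimation by trigonometric series. We allow $\log p$ to be any power of $n$, and obtain the following results.

- *The global solution fails.* In a sparse normal regression with uniform covariates of dimension at least $n^2$, the best subset of size $o(\sqrt n)$ misses every true term (Theorem 2.1). This needs no hardness assumption.
- *Polynomial-time solutions obey a law of large numbers.* If learning with errors (LWE) is hard, each selected frequency costs at most $n^\gamma$ in complexity, instead of $\log p$ (Theorem 3.1). The loss is bounded, Lipschitz and computable in polynomial time. The covariate density and the number of response values are polynomially bounded. Otherwise the data distribution is arbitrary, and need not be computable. The algorithm sees the whole sample.
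- *BSP holds for these solutions.* Under the same conditions, separation of the *population* objective implies BSP (Theorem 3.2). We apply the method to maximum likelihood and to normal regression with uniform covariates (Theorems 4.1, 5.1 and 5.2).

Earlier guarantees for approximate best subsets depend on $\log p$. Xiong (2014b) requires $M\log p=o(n)$ for subsets of size $M$. Guo, Zhu, and Fan (2020) obtain sure screening for near-best subsets under an identifiability margin of order $(\log p)/n$. Fan, Shao, and Zhou (2018) quantify the spurious fit of the exact optimizer. The lower bounds of Wainwright (2009) do not conflict with our results. We do not claim that the true terms can always be found, only that a better fit found in polynomial time can be trusted.

Work on adaptive data analysis prevents overfitting by limiting access to the data (Dwork et al. 2015; Blum and Hardt 2015; Nissim et al. 2018). Lattice assumptions have been used to show that periodic signals are hard to learn (Song, Zadik, and Bruna 2021). The closest result in spirit known to us is that of Bogdanov et al. (2025), who show that it is hard to find grid vectors that a Gaussian projection contracts strongly. We are not aware of an earlier generalization bound for all polynomial-time fits in a classical model where uniform convergence fails.

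Our proof combines three known devices: the lossy LWE matrices of Goldwasser et al. (2010) and Alwen et al. (2013), the simulation of auxiliary inputs (Trevisan, Tulsiani, and Vadhan 2009; Jetchev and Pietrzak 2014), and the second sample of Vapnik and Chervonenkis (1971). Using lossiness to show that rare outputs are hard to find is familiar in cryptography; see Zhandry (2016).

Section 2 gives the negative examples, and Section 3 proves the general theorems. Sections 4 and 5 apply them to likelihood and to subset regression. Section 6 discusses their scope.

## 2 Examples where BSP fails

Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$, and give $\mathbb T^m$ the maximum metric. Throughout, $d=d_n$ and $L=L_n$ are positive integers bounded by a fixed power of $n$, and
$$\mathcal K=\{-L,\ldots,L\}^d,\qquad p=|\mathcal K|=(2L+1)^d.$$
The terms $\phi_1,\ldots,\phi_p$ are the constant $1$ and the functions $\sqrt2\cos2\pi\langle k,x\rangle$ and $\sqrt2\sin2\pi\langle k,x\rangle$, with one $k$ from each nonzero pair $\pm k$ in $\mathcal K$. They are orthonormal on $\mathbb T^d$. We write $\|\cdot\|$ for the $L_2$ or Euclidean norm, and $P_n$ for the sample average.

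Consider the model
$$Y_i=f_0(X_i)+\sigma\varepsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
where $f_0$ may depend on $n$. Let $M=M_n\le n$ be the number of terms to be selected. Write $\mathrm{RSS}(f)=\sum_i(Y_i-f(X_i))^2$, and let $\mathrm{RSS}(\mathcal A)$ be its minimum over the span of $\{\phi_j:j\in\mathcal A\}$.

**Assumption 2.1.** The $X_i$ are uniform on $\mathbb T^d$, the $\varepsilon_i$ are standard normal, and all are independent. The constants $\sigma>0$ and $B\ge1$ are fixed, $\|f_0\|\le B$, and $\sup|f_0|\le2B\sqrt M$.

**Assumption 2.2.** $f_0=\sum_{j\in\mathcal A_0}\beta_j\phi_j$, where $1\le|\mathcal A_0|\le M$ and $\beta_{\min}=\min_{j\in\mathcal A_0}|\beta_j|>0$.

Under Assumption 2.2, the bound on $\sup|f_0|$ follows from $\|f_0\|\le B$. Let $\mathbf X$ be the $n\times d$ matrix with rows $X_i$. The next lemma uses the random translation method of Erdős and Rényi (1965).

**Lemma 2.1.** *Let the $X_i$ be independent and uniform, and let $d\ge n^2$. Put $r=\lceil\log_2\log p\rceil$ and $\delta=(2L+1)^{-(d-r-1)/n}$. With probability tending to one, every point of $\mathbb T^n$ is within $2\delta$ of $\mathbf Xk$ for some nonzero $k\in\mathcal K$.*

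*Proof.* First use the $\delta^{-n}$ vectors $k$ whose first coordinate is $1$ and whose last $r$ coordinates are $0$. The corresponding points $\mathbf Xk$ are uniform and pairwise independent, since the difference of two of them is uniform and does not involve the first column of $\mathbf X$. The number of them within $\delta$ of a given point has mean $2^n$. By Chebyshev's inequality, the set $E_0$ of points farther than $\delta$ from all of them has expected measure at most $2^{-n}$.

Now allow the last $r$ coordinates, one at a time, to be $0$ or $1$. The uncovered set becomes $E_{l+1}=E_l\cap(E_l+z)$, where $z$ is a fresh uniform column. Its conditional expected measure is $|E_l|^2$. By Markov's inequality, with probability at least $1-(r+1)2^{-n/4}$,
$$|E_0|\le2^{-n/2},\qquad |E_{l+1}|\le2^{n/4}|E_l|^2\quad(0\le l<r).$$
Then $|E_r|\le2^{-2^rn/4}<1/p$ for large $n$. A ball of radius $\delta$ has measure greater than $1/p$, so it contains a covered point. Since $r=O(\log n)$, the lemma follows. ∎

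**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $d\ge n^2$, and $M=o(\sqrt n)$. With probability tending to one, every minimizer of $\mathrm{RSS}(\mathcal A)$ over $|\mathcal A|=M$ is disjoint from $\mathcal A_0$.*

*Proof.* On the event of Lemma 2.1, each $v\in[-1,1]^n$ is within $4\pi\delta$, in every coordinate, of some vector $(\cos2\pi\langle k,X_i\rangle)_{i\le n}$. One more term can therefore reduce the largest absolute residual of any fit by the factor $4\pi\delta$. Also $\max_i|Y_i|\le n$ with probability tending to one. On these events the minimum is at most $t^2$, where $t=n^{3/2}(4\pi\delta)^M$.

Given $\mathbf X$, project $Y$ onto $n-M$ orthonormal directions that are orthogonal to the columns indexed by $\mathcal A$. Bounding the normal density gives
$$\Pr(\mathrm{RSS}(\mathcal A)\le t^2\mid\mathbf X)\le(t/\sigma)^{n-M}.$$
At most $Mp^{M-1}$ subsets of size $M$ meet $\mathcal A_0$. The logarithm of the resulting union bound is at most
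$$-\Big(1-\frac{M^2}n-\frac{M(r+1)}d\Big)\log p+O(nM+n\log n).$$
This tends to $-\infty$ because $\log p\ge n^2$. ∎

**Remark 2.1.** Fixed decisions are well separated in this example when $\beta_{\min}$ is bounded away from zero. Let $\mathcal A$ be a nonrandom subset of size $M$. Second moments show that the Gram matrix $(P_n\phi_j\phi_l)$ on $\mathcal A\cup\mathcal A_0$ is $I+o_p(1)$ in Frobenius norm, and that the vector $(P_n\varepsilon\phi_j)$ has norm $o_p(1)$. If $\mathcal A\not\supset\mathcal A_0$, it therefore fits worse than $\mathcal A_0$ with probability tending to one. Separation of fixed decisions thus does not imply BSP.

**Remark 2.2.** Restricting attention to fast algorithms does not rescue BSP for every orthonormal system. Let $X_i$ be uniform on $\{-1,1\}^d$ with $d>2n$, and take all products of coordinates as terms. Let $M=1$ and $Y_i=\beta X_{i1}+\varepsilon_i$ with $0<\beta^2<2/\pi$. With probability tending to one, elimination modulo 2 finds a product of the other coordinates that equals $\mathrm{sign}(Y_i)$ for every $i$. For this term, $\mathrm{RSS}/n$ tends to $EY^2-(E|Y|)^2<1$. For the true term it tends to $1$.

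## 3 The comparison theorems

### 3.1 Tractable statistics

**Definition 3.1.** A sequence of statistics is *tractable* if it is computed by randomized Boolean circuits of size $n^{O(1)}$ from the first $n^{O(1)}$ binary digits of the observations. A sequence of numbers is *negligible* if it is $O(n^{-a})$ for every $a$.

This includes stepwise selection, simulated annealing, genetic algorithms and any combination of them, when run for polynomial time. A circuit may also contain nonrandom information about the true distribution, such as $\mathcal A_0$. The *advantage* of a circuit in distinguishing two random inputs is the absolute difference between its probabilities of returning $1$.

**Assumption 3.1 (LWE).** Fix any integer $c'\ge2$, and let $q$ be the smallest power of two with $q\ge\kappa^{c'}$. Let $S$ be a uniform matrix over $\mathbb Z_q$ with $\kappa$ columns and $\kappa^{O(1)}$ rows. Let $z$ be uniform on $\mathbb Z_q^\kappa$, and let $e$ have $N(0,\kappa)$ entries rounded to integers, all independent. Circuits of size $\kappa^{O(1)}$ have advantage negligible in $\kappa$ in distinguishing $(S,Sz+e)$ from $(S,v)$, where $v$ is uniform and independent of $S$.

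This is the usual assumption of lattice cryptography. It follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating the length of a shortest lattice vector within polynomial factors (Regev 2009; Peikert, Regev, and Stephens-Davidowitz 2017).

In the next two assumptions, $c$ is an arbitrary fixed positive integer.

**Assumption 3.2.** The pairs $(X_i,U_i)$ are i.i.d. from a distribution $P$, which may depend on $n$. The covariate $X_i\in\mathbb T^d$ has a density bounded by $n^c$. The response $U_i$ is a string of $\lceil c\log_2n\rceil$ bits.

A decision is $\theta=(m,w,k_1,\ldots,k_m)$, where $1\le m\le n^c$, each $k_l\in\mathcal K$, and $w$ is a binary string of length $|w|\le n^c$. The string holds all the other parameters, such as rounded coefficients. The loss of $\theta$ is
$$h_\theta(x,u)=\ell_{m,w}\big(u,\langle k_1,x\rangle,\ldots,\langle k_m,x\rangle\big).$$

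**Assumption 3.3.** Each $\ell_{m,w}(u,\cdot)$ maps $\mathbb T^m$ to $[0,1]$ and is $n^c$-Lipschitz. A circuit of polynomial size computes $\ell_{m,w}(u,t)$ within $1/n$ from $m,w,u$ and the leading digits of $t$.

The objective function is $\psi_n(\theta)=P_nh_\theta$, and its population version is $R(\theta)=Ph_\theta$.

Two lemmas are needed. The first is the simulation theorem of Jetchev and Pietrzak (2014); see also Chen, Chung, and Liao (2018).

**Lemma 3.1.** *Let $(X,V)$ be any random element of $\{0,1\}^{b_1}\times\{0,1\}^{b_2}$. Let $s\ge b_1+b_2$ and $0<\rho<1$. There is a randomized circuit $H$, of size bounded by a fixed polynomial in $s$, $2^{b_2}$ and $1/\rho$, such that no circuit of size $s$ distinguishes $(X,V)$ from $(X,H(X))$ with advantage above $\rho$.*

The second lemma carries the lossy matrices of Goldwasser et al. (2010) and Alwen et al. (2013) over to the torus. Fix $\gamma\in(0,1)$ and put $\kappa=\lceil n^{\gamma/2}\rceil$. Choose $c'$ in Assumption 3.1 so that, for large $n$,
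$$q\ge2dL(\kappa+1)n^{c+1}.$$
Let $b\ge\log_2q$ and $N$ be polynomially bounded integers. Let $\mathcal G\subset\mathbb T^d$ be the grid of mesh $2^{-b}$. Draw $S$ uniformly from $\mathbb Z_q^{d\times\kappa}$, and set
$$\tilde X_i=(Sz_i+e_i+\omega_i)/q\pmod 1,\qquad i=1,\ldots,N.\tag{2}$$
Here the $(z_i,e_i)$ are independent copies of $(z,e)$. The $\omega_i$ are independent and uniform on the grid of mesh $q2^{-b}$ in $[0,1)^d$. Given $S$, the $\tilde X_i$ are i.i.d. points of $\mathcal G$.

**Lemma 3.2.** *(i) Under Assumption 3.1, circuits of polynomial size have negligible advantage in distinguishing $(\tilde X_1,\ldots,\tilde X_N)$ from $N$ independent uniform points of $\mathcal G$.*

*(ii) Outside an event of negligible probability, the following holds for all $i$ and all $k,\bar k\in\mathcal K$. If $S^\top k=S^\top\bar k$ modulo $q$, then $\langle k,\tilde X_i\rangle$ and $\langle\bar k,\tilde X_i\rangle$ are within $n^{-c-1}$ in $\mathbb T$.*

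*Proof.* (i) Replace the vectors $Sz_i+e_i$ by independent uniform vectors, one at a time. The final points are independent and uniform on $\mathcal G$. Some step carries at least $1/N$ of the total advantage. At that step, all the other points are computable from $S$ and independent randomness, which can be fixed by averaging. This gives a circuit as in Assumption 3.1, because $n\le\kappa^{2/\gamma}$.

(ii) With probability at least $1-2Nd\exp(-\kappa/2)$, all entries of the $e_i$ lie in $[-\kappa,\kappa]$. The two phases differ modulo one by $\langle k-\bar k,e_i+\omega_i\rangle/q$. On this event its absolute value is at most $2dL(\kappa+1)/q$. ∎

### 3.2 Comparison along tractable statistics

For a decision $\theta$, define
$$\Lambda(\theta)=\Big(\frac{|w|+mn^\gamma}{n}\Big)^{1/2}.$$
Neither $d$ nor $L$ appears in this quantity.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold, and fix $\gamma\in(0,1)$. For every tractable decision $\xi_n$, outside an event of negligible probability,*
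$$\Big|\sqrt{\psi_n(\xi_n)}-\sqrt{R(\xi_n)}\Big|\le2\Lambda(\xi_n).\tag{3}$$

*Proof.* Let $\pi_n$ be the probability that (3) fails, and fix $a>0$. We may assume that the circuit for $\xi_n$ returns a valid decision on every input. Note that $n^{-1/2}=o(\Lambda(\theta))$ uniformly in $\theta$.

*Step 1: a failure of (3) can be detected.* Let $P_n'$ be the average over a second independent sample, and put
$$D(\theta)=\Big|\sqrt{P_nh_\theta}-\sqrt{P_n'h_\theta}\Big|.$$
Define a test $\mathcal T$ on $2n$ observations as follows. It computes $\xi_n$ from the first $n$, evaluates $D(\xi_n)$ within $O(n^{-1/2})$, and returns $1$ if the result exceeds $1.5\Lambda(\xi_n)$. By Assumption 3.3, the test has polynomial size. Choose $b\ge\log_2q$ so that it reads at most $b$ digits of each coordinate.

For a fixed $h$ with values in $[0,1]$ and $Ph>0$,
$$E\big(\sqrt{P_n'h}-\sqrt{Ph}\big)^2\le\mathrm{Var}(P_n'h)/Ph\le1/n.$$
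The left side vanishes if $Ph=0$. Apply this bound conditionally on the first sample and $\xi_n$. With conditional probability at least $3/4$, $\sqrt{P_n'h_{\xi_n}}$ is within $2n^{-1/2}$ of $\sqrt{R(\xi_n)}$. Hence, for large $n$, the test returns $1$ with probability at least $3\pi_n/4$.

*Step 2: the distribution $P$ can be replaced by a computable one.* Let $\bar P$ be the law of an observation whose covariate is truncated to $\mathcal G$. Draw $X$ uniformly from $\mathcal G$. Given $X=x$, let $V=u$ with probability $|\mathcal G|\bar P(x,u)/n^c$, and let $V$ be a rejection symbol otherwise. The density bound makes these valid probabilities. A pair is accepted with probability $n^{-c}$, and an accepted pair has law $\bar P$.

Extend $\mathcal T$ to $N=8n^{c+1}$ such pairs by running it on the first $2n$ accepted ones. It returns $0$ if there are too few, which has probability at most $e^{-n}$. Any string that is not a response value counts as a rejection.

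Apply Lemma 3.1 with $\rho=n^{-a}/N$ and with $s$ a polynomial bound on the size of the extended test. Since $V$ has $O(\log n)$ bits, $H$ has polynomial size. Replace $V_i$ by $H(X_i)$ for $i=1,\ldots,N$ in turn, using independent coins. Each replacement changes the probability of returning $1$ by at most $\rho$, because the other pairs and the coins of the test can be fixed by averaging.

We have built a circuit $\mathcal T'$ of polynomial size whose input consists of $N$ points of $\mathcal G$. On uniform input, it returns $1$ with probability at least
$$3\pi_n/4-e^{-n}-n^{-a}.\tag{4}$$

*Step 3: on the design (2), the test almost never returns $1$.* Run $\mathcal T'$ on $\tilde X_1,\ldots,\tilde X_N$. Condition on $S$ and on the set of accepted indices, and suppose that there are at least $2n$ of them. The $2n$ observations used are then i.i.d.

Fix $\theta$, and let $h_i$ and $h_i'$ be its losses in the two samples. Given their absolute values, the nonzero differences $h_i-h_i'$ have independent fair signs. Moreover $(h_i-h_i')^2\le h_i+h_i'$. Hoeffding's inequality and the bound $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{u+v}$ give
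$$\Pr\big(D(\theta)>\sqrt{2x/n}\big)\le2e^{-x}.\tag{5}$$

Partition $\mathcal K$ according to the value of $S^\top k$ modulo $q$, and choose one representative from each class. There are at most $q^\kappa$ classes. For given $m$ and $|w|$, at most $2^{|w|}q^{\kappa m}$ decisions use only representatives. Apply (5) to each of them with
$$x=|w|\log2+m\kappa\log q+\kappa.$$
Summing over $m$ and $|w|$ gives a total failure probability of at most $4n^{2c}e^{-\kappa}$. Since $\kappa\log q=o(n^\gamma)$ and $2\log2<1.2^2$, all these decisions otherwise satisfy $D(\theta)\le1.2\Lambda(\theta)$ for large $n$.

Now remove the conditioning and intersect with the event of Lemma 3.2(ii). Replacing the frequencies of any decision by their representatives changes each observed loss by at most $1/n$. Thus
$$D(\theta)\le1.2\Lambda(\theta)+2n^{-1/2}\quad\text{for all }\theta.$$
Consequently $\mathcal T'$ returns $1$ with negligible probability on the design (2).

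By Lemma 3.2(i), the same is true on uniform input. Comparison with (4) gives $\pi_n=O(n^{-a})$. Since $a$ was arbitrary, the theorem follows. ∎

**Theorem 3.2 (Computational Comparison Theorem).** *Suppose that Assumptions 3.1–3.3 hold, and fix $\gamma\in(0,1)$. Let $\mathfrak D_n$ be a set of decisions with $m+|w|\le s_n$, and put $r_n=(s_nn^{\gamma-1})^{1/2}$. Let $\xi_n$ and $\eta_n$ be tractable statistics in $\mathfrak D_n$. Outside an event of negligible probability,*
$$\psi_n(\xi_n)\le\psi_n(\eta_n)\quad\text{implies}\quad R(\xi_n)\le R(\eta_n)+r_n.$$
*In particular, suppose that $\mathfrak D_n=\mathfrak A_n\cup\mathfrak B_n$, with $R(\theta')>R(\theta)+r_n$ for all $\theta\in\mathfrak A_n$ and $\theta'\in\mathfrak B_n$. If $\psi_n(\xi_n)\le\psi_n(\eta_n)$ always holds, then*
$$\liminf_{n\to\infty}\big[\Pr(\xi_n\in\mathfrak A_n)-\Pr(\eta_n\in\mathfrak A_n)\big]\ge0.$$

*Proof.* Apply Theorem 3.1 with $\gamma/2$. At both statistics,
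$$|\psi_n-R|\le2\big|\sqrt{\psi_n}-\sqrt R\big|\le4n^{-\gamma/4}r_n.$$
This proves the first claim. It follows that the event $\{\eta_n\in\mathfrak A_n,\ \xi_n\in\mathfrak B_n\}$ has negligible probability, which gives the second. ∎

**Remark 3.1.** Some lattice hardness is necessary for Theorem 3.1. Let the covariates be uniform, let $Q$ be the smallest power of two above $ndL$, and let $d\ge n^2$. The matrix $A=\lfloor Q\mathbf X\rfloor$ is uniform over $\mathbb Z_Q$. For large $n$, the pigeonhole principle gives a nonzero $k\in\mathcal K$ with $Ak=0$ modulo $Q$. Finding one is the short integer solution problem of Ajtai (1996).

For any such $k$, all the phases $\langle k,X_i\rangle$ are within $1/n$ of zero. The loss $(1+\cos2\pi\langle k,x\rangle)/2$ then has empirical mean near $1$ and population mean $1/2$. So the conclusion of Theorem 3.1 implies that Ajtai's problem is hard, and hence that $\mathsf P\ne\mathsf{NP}$.

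## 4 Greater likelihood principle

Let $X_1,\ldots,X_n$ be i.i.d. with density $g_0$ on $\mathbb T^d$. Consider the densities
$$g_\beta=1+\sum_j\beta_j\phi_j,\qquad\|\beta\|_0\le M\le n,\quad\|\beta\|_1\le1/2,$$
where the sum runs over the nonconstant terms. Let $l_n(\beta)=\prod_ig_\beta(X_i)$ be the likelihood, and let $K(\beta)=\int g_0\log(g_0/g_\beta)$. In part (i) below, the model need not contain $g_0$.

**Theorem 4.1.** *(i) Suppose that Assumption 3.1 holds and $g_0\le n^c$. Fix $\gamma\in(0,1)$, and let $\hat\beta$ and $\tilde\beta$ be tractable estimators in this model. Outside an event of negligible probability,*
$$l_n(\hat\beta)\ge l_n(\tilde\beta)\quad\text{implies}\quad K(\hat\beta)\le K(\tilde\beta)+(Mn^{\gamma-1})^{1/2}.$$

*(ii) Suppose that $d\ge n^2$, $M$ is fixed, and $g_0=g_{\beta_0}$ lies in the model with $\|\beta_0\|_1\le1/4$. For every sample, every maximum likelihood estimator $\beta^*$ satisfies*
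$$\|g_{\beta^*}-g_0\|\ge(1/4-o(1))/\sqrt{2M}.$$

*Proof.* (i) We have $|g_\beta-1|\le2^{-1/2}$. The loss $(1-\log g_\beta)/3$ therefore lies in $[0,1]$ and is Lipschitz in the phases with a universal constant. Rounding the coefficients toward zero to multiples of $n^{-2}$ changes it by $O(1/n)$. The rounded coefficients and the choices between sine and cosine take $O(M\log n)$ bits.

By Theorem 3.1 with $\gamma/2$, the empirical and population losses differ by $O((Mn^{\gamma/2-1})^{1/2})$ at both estimators. The population loss is $K(\beta)/3$ plus a quantity free of $\beta$, so the claim follows.

(ii) Divide $\mathbb T^n$ into $n^n<2^d$ cubes of side $1/n$. Two of the points $\mathbf Xk$ with $k\in\{0,1\}^d$ lie in the same cube. The difference of their frequencies is a nonzero $k\in\mathcal K$ with $\cos2\pi\langle k,X_i\rangle=1-O(n^{-2})$ for all $i$.

Giving this term the coefficient $1/2$ shows that $l_n(\beta^*)^{1/n}\ge1+2^{-1/2}-o(1)$. Since $g_\beta\le1+\sqrt2\|\beta\|_1$, we get $\|\beta^*\|_1\ge1/2-o(1)$. Finally, $\beta^*-\beta_0$ has at most $2M$ nonzero entries, so $\|\beta^*-\beta_0\|\ge\|\beta^*-\beta_0\|_1/\sqrt{2M}$. ∎

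Take the setting of (ii), under Assumption 3.1, and start from a tractable estimator with $K\to0$ in probability. Raising its likelihood by any polynomial-time method preserves consistency. Raising it to the maximum destroys consistency.

## 5 Better subsets for prediction and screening

We return to model (1). Squared error is unbounded, and we want the rate $M/n$ instead of its square root, so Theorem 3.2 is not enough. We first show that the two usual conditions of sparse regression hold along tractable statistics. A *tractable fit* is a tractable list of terms and coefficients.

### 5.1 Noise correlation and restricted isometry

The second part of the next proof uses Maurey's sampling argument at each level of the function. This follows the margin bounds of Schapire et al. (1998) and the restricted isometry bounds of Bourgain (2014) and Haviv and Regev (2016).

**Lemma 5.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and fix $\gamma,\zeta\in(0,1)$. Each of the following statements holds with probability tending to one.*

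*(i) For a given tractable subset $\hat{\mathcal A}$, we have $\max_{j\in\hat{\mathcal A}}|P_n\varepsilon\phi_j|\le n^{(\gamma-1)/2}$.*

*(ii) For a given tractable fit $\hat f=\sum_j\hat\beta_j\phi_j$ and $\nu\in\{0,1\}$, put $g=\hat f-\nu f_0$ and $T=\sqrt2\|\hat\beta\|_1+2\nu B\sqrt M$. Then*
$$\|g\|^2\le(1+\zeta)P_ng^2+T^2n^{\gamma-1},\qquad P_ng^2\le(1+\zeta)\|g\|^2+T^2n^{\gamma-1}.$$

*Proof.* We first reduce to Assumption 3.2. Round $f_0$ toward zero to a multiple of $n^{-2}$, and call the result $\bar f$. Replacing $f_0$ by $\bar f$ in (1) changes the law of the sample by $O(n^{-3/2})$ in total variation.

In the changed model, clip $\varepsilon_i$ to $[-\log n,\log n]$ and round it in the same way to get $\bar\varepsilon_i$. The response $U_i=(\bar f(X_i),\bar\varepsilon_i)$ has polynomially many values. With probability tending to one nothing is clipped, and then $(Y_i-f_0(X_i))/\sigma=\bar\varepsilon_i+O(n^{-2})$ for all $i$.

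Given $U_i$, a circuit can draw the required digits of $Y_i$ from their conditional law, with total variation error $o(1/n)$. A tractable statistic can therefore be simulated from the pairs $(X_i,U_i)$. It suffices to work with $\bar f$ and $\bar\varepsilon$, since the bounds below leave room for the rounding errors.

We apply Theorem 3.1 with $\gamma/2$, to polynomially many decisions at once. This is allowed because we may apply it, for each $n$, to the decision with the largest failure probability.

(i) For each selected term, use $m=1$ and $h=1/2+\bar\varepsilon\phi_j/(4\log n)$. By symmetry, $Ph=1/2$. Hence $|P_n\bar\varepsilon\phi_j|=O(n^{\gamma/4-1/2}\log n)$.

(ii) We may assume that $T>0$. The function $G=(\hat f-\nu\bar f)/T$ is a convex combination of the functions $\pm\phi_j/\sqrt2$ and $-\bar f/(2B\sqrt M)$. All of these are bounded by one.

Fix a small $\alpha>0$. Consider the $O(\log n)$ levels $t=(1-\alpha)^l$ in $[(1-\alpha)n^{-1/2},1]$. For each level, draw
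$$m_t=\lceil10\log n/(\alpha t)^2\rceil$$
functions independently according to the convex weights, and let $G_t$ be their average. A circuit can do this with negligible error.

At each $x$, Hoeffding's inequality gives $\Pr(|G_t(x)-G(x)|>\alpha t)\le2n^{-5}$. By Markov's inequality, with probability tending to one, every exceptional set $\{|G_t-G|>\alpha t\}$ has measure at most $n^{-2}$ under both $P$ and $P_n$. Define
$$h_t=\min\Big\{1,\ \frac{(|G_t|-(1-2\alpha)t)_+}{\alpha t}\Big\}.$$
Off the exceptional set,
$$I(|G|\ge t)\le h_t\le I(|G|\ge(1-3\alpha)t).$$

The loss $h_t$ satisfies Assumption 3.3 with $m=m_t$ and $|w|=O(m_t)$. The string $w$ records the level and the sign and type of each sampled function. By Theorem 3.1 and the inequality $(x+y)^2\le(1+\alpha)x^2+(1+1/\alpha)y^2$,
$$Ph_t\le(1+\alpha)P_nh_t+Cm_tn^{\gamma/2-1},$$
where $C$ denotes a constant depending on $\alpha$.

For $u\in[n^{-1/2},1]$, choose a level $t\in[(1-\alpha)u,u]$. We obtain
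$$P(|G|\ge u)\le(1+\alpha)P_n\big(|G|\ge(1-4\alpha)u\big)+\frac{Cn^{\gamma/2-1}\log n}{u^2}.$$
Multiply by $2u$ and integrate. The range $u<n^{-1/2}$ contributes at most $1/n$, so
$$PG^2\le\frac{1+\alpha}{(1-4\alpha)^2}P_nG^2+Cn^{\gamma/2-1}\log^2n.$$
The same argument applies with $P$ and $P_n$ interchanged. Take $\alpha$ small enough and multiply by $T^2$. ∎

### 5.2 Better fitting, better prediction

The next theorem needs no sparsity, smoothness or computability of $f_0$.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Fix $\gamma\in(0,1)$ and $\tau>0$, and let $M\le n^{1-\gamma}$. Let $\hat f$ and $\tilde f$ be tractable fits with at most $M$ terms each. With probability tending to one, $\mathrm{RSS}(\hat f)\le\mathrm{RSS}(\tilde f)$ implies*
$$\|\hat f-f_0\|^2\le(1+\tau)\|\tilde f-f_0\|^2+Mn^{\gamma-1}.$$

*Proof.* Put $x=\|\hat f-f_0\|$, $y=\|\tilde f-f_0\|$ and $\lambda=Mn^{\gamma/2-1}$, so that $\lambda\to0$. Apply Lemma 5.1 with $\gamma/2$.

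By orthonormality, the coefficients of $\hat f-\tilde f$ have $\ell_1$ norm at most $\sqrt{2M}(x+y)$. The inequality between the residual sums of squares and part (i) give
$$P_n(\hat f-f_0)^2\le P_n(\tilde f-f_0)^2+2\sigma\sqrt{2\lambda}\,(x+y).$$
For the two fits, $T^2$ is at most $CM(1+x^2)$ and $CM(1+y^2)$, respectively. By part (ii),
$$x^2\le(1+\zeta)^2y^2+C\lambda(1+x^2+y^2)+C\sqrt\lambda\,(x+y).$$
The last term is at most $\zeta(x^2+y^2)+C^2\lambda/\zeta$. For small $\zeta$ and large $n$, it follows that $x^2\le(1+\tau)y^2+C'\lambda$. Finally, $C'\lambda\le Mn^{\gamma-1}$ for large $n$. ∎

### 5.3 Better fitting, better screening

**Theorem 5.2.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and that $\beta_{\min}^2\ge Mn^{\gamma-1}$ for some fixed $\gamma\in(0,1)$. For every tractable subset $\hat{\mathcal A}$ of size at most $M$,*
$$\Pr\big(\hat{\mathcal A}\not\supset\mathcal A_0,\ \mathrm{RSS}(\hat{\mathcal A})\le\mathrm{RSS}(\mathcal A_0)\big)\to0.$$
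*Consequently, if $\tilde{\mathcal A}$ is any random subset with $\mathrm{RSS}(\hat{\mathcal A})\le\mathrm{RSS}(\tilde{\mathcal A})$, then*
$$\liminf_{n\to\infty}\big[\Pr(\hat{\mathcal A}\supset\mathcal A_0)-\Pr(\tilde{\mathcal A}\supset\mathcal A_0)\big]\ge0.$$

*Proof.* Put $\lambda=Mn^{\gamma/2-1}$. Then $\lambda\le\beta_{\min}^2n^{-\gamma/2}\to0$. The set $\hat{\mathcal A}\cup\mathcal A_0$ is tractable, since $\mathcal A_0$ can be built into the circuit.

Let $\mu$ be the smallest eigenvalue of its Gram matrix. In polynomial time one can find a coefficient vector of norm $1+O(1/n)$ whose Rayleigh quotient is at most $\mu+1/n$. Apply Lemma 5.1(ii) to this vector, with $\nu=0$, $\zeta=1/2$ and $\gamma/2$. This gives $1\le3\mu/2+O(\lambda)+o(1)$. Hence $\mu\ge1/2$ with probability tending to one.

Suppose that $\hat{\mathcal A}\not\supset\mathcal A_0$. Every $f$ in the span of its terms has $\Delta=\|f-f_0\|\ge\beta_{\min}$. By Lemma 5.1(i), simultaneously for all such $f$ and for large $n$,
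$$\frac{\mathrm{RSS}(f)-\mathrm{RSS}(f_0)}n\ge\frac{\Delta^2}2-2\sigma\sqrt{2\lambda}\,\Delta>0.$$
Since $\mathrm{RSS}(f_0)\ge\mathrm{RSS}(\mathcal A_0)$, the first claim follows. The second holds because $\tilde{\mathcal A}\supset\mathcal A_0$ implies $\mathrm{RSS}(\tilde{\mathcal A})\le\mathrm{RSS}(\mathcal A_0)$. ∎

**Remark 5.1.** Good tractable starting points exist in natural cases. Suppose, in addition, that each true term involves at most a fixed number of coordinates. There are polynomially many such terms. By Bernstein's inequality, keeping the $M$ of them with the largest $|P_nY\phi_j|$ retains $\mathcal A_0$ with probability tending to one.

By Theorem 5.2, any polynomial-time search of all $p$ terms that improves this fit also retains $\mathcal A_0$. If $d\ge n^2$ and $M=o(\sqrt n)$, Theorem 2.1 shows that exhaustive search loses all of $\mathcal A_0$.

The next result, which is unconditional, shows that the factor $n^\gamma$ in the signal condition cannot be replaced by a constant.

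**Proposition 5.1.** *Suppose that Assumption 2.1 holds, $d>n$, $M\to\infty$ and $M=o(n)$. Let $f_0(x)=\beta\sqrt2\cos2\pi x_1$ with $\beta^2=CM/n$ for a fixed $C>0$. Let $\mathcal A$ be a nonrandom subset of size $M$ containing this term. Some tractable subset of size $M$ omits the term and, with probability tending to one, fits better than $\mathcal A$.*

*Proof.* Each statement below holds with probability tending to one. The $n$ columns
$$z_j=(\sqrt2\cos2\pi X_{ij})_{i\le n},\qquad 2\le j\le n+1,$$
are independent of $Y$. Their entries are i.i.d. and bounded, with mean zero and variance one. The matrix they form has operator norm at most $C_0\sqrt n$, for a universal $C_0$ (Vershynin 2018, Theorem 4.4.5).

Fix $a>0$. Since $\max_i|Y_i|/\|Y\|\to0$ in probability, the central limit theorem applies to $\langle z_j,Y\rangle/\|Y\|$ conditionally on $Y$. Thus a positive fraction of the columns satisfy $\langle z_j,Y\rangle\ge2a\|Y\|$. A circuit can therefore select $M$ columns with $\langle z_j,Y\rangle\ge a\|Y\|$.

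Their sum $z$ has $\langle z,Y\rangle\ge aM\|Y\|$ and $\|z\|^2\le C_0^2nM$. Also $\sigma^2n/2\le\|Y\|^2\le\sigma^2\|\varepsilon\|^2+3CM$. The selected subset thus has residual sum of squares at most
$$\sigma^2\|\varepsilon\|^2+3CM-\frac{a^2\sigma^2M}{2C_0^2}.$$
On the other hand, $\mathrm{RSS}(\mathcal A)\ge\sigma^2\|\varepsilon\|^2-2\sigma^2M$. Taking $a$ large proves the claim. ∎

## 6 Discussion

### 6.1 Summary

BSP is usually motivated by the idea that a better solution inherits the good properties of the global solution. Under the LWE assumption, our results show that the global solution need not have good properties at all. In the trigonometric models studied here, spurious solutions exist, have short descriptions, and fit better than the truth. They are too hard to find to affect any polynomial-time method. For such methods, separation of the population objective is enough for BSP, even when $\log p$ is an arbitrary power of $n$.

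### 6.2 Limitations of this paper

The positive results are conditional and asymptotic. Remark 3.1 shows that Theorem 3.1 cannot be proved without some hardness assumption, short of proving $\mathsf P\ne\mathsf{NP}$.

The results also depend on the system of terms, as Remark 2.2 shows. The frequencies must be integers, since with real frequencies and $d\ge n$ a linear system produces any prescribed phases. Their size must be restricted too. Even for $d=1$, lattice reduction finds an integer frequency of size $2^{O(n^2)}$ whose $n$ phases are all near zero (Lenstra, Lenstra, and Lovász 1982).

Assumption 3.2 allows any subpopulation of a uniform design that has probability at least $n^{-c}$. It does not allow general dependence among all $d$ covariates.

### 6.3 Future directions

Random search over polynomially many terms already has complexity of order $\log n$, whereas our upper bound is $n^\gamma$. It would be useful to find the exact amount of overfitting attainable in a given running time. Another problem is to replace the density bound by a small random perturbation of an arbitrary design.

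Finally, the proof of Theorem 3.1 uses the special structure of trigonometric terms only through Lemma 3.2. Any other model whose design cannot be distinguished from a design of low complexity is a candidate for the same theory.

## References

Ajtai, M. (1996). Generating hard instances of lattice problems. *Proceedings of STOC*.

Alwen, J., Krenn, S., Pietrzak, K., and Wichs, D. (2013). Learning with rounding, revisited. *Proceedings of CRYPTO*.

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *Proceedings of ICML*.

Bogdanov, A., Rosen, A., Vafa, N., and Vaikuntanathan, V. (2025). Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv preprint.

Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*. Springer.

Chen, Y.-H., Chung, K.-M., and Liao, J.-J. (2018). On the complexity of simulating auxiliary input. *Proceedings of EUROCRYPT*.

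Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proceedings of STOC*.

Erdős, P. and Rényi, A. (1965). Probabilistic methods in group theory. *Journal d'Analyse Mathématique* **14** 127–138.

Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *The Annals of Statistics* **46** 989–1017.

Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *Proceedings of Innovations in Computer Science*.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *Proceedings of SODA*.

Jetchev, D. and Pietrzak, K. (2014). How to fake auxiliary input. *Proceedings of TCC*.

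Lenstra, A. K., Lenstra, H. W., and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen* **261** 515–534.

Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2018). The limits of post-selection generalization. *Proceedings of NeurIPS*.

Peikert, C., Regev, O., and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *Proceedings of STOC*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* **56**, Article 34.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics* **26** 1651–1686.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Proceedings of NeurIPS*.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proceedings of CCC*.

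Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* **16** 264–280.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* **55** 5728–5741.

Xiong, S. (2014a). Better solution principle: a facet of concordance between optimization and statistics. arXiv preprint.

Xiong, S. (2014b). Better subset regression. *Biometrika* **101** 71–84.

Zhandry, M. (2016). The magic of ELFs. *Proceedings of CRYPTO*.
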